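# Time and Space for Listing K Shortest Paths in Sorted Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlyle and Wood enumerate the $K$ shortest simple $s$-$t$ paths of an $m$-edge graph in $O(m)$ space and polynomial time per path, but not in order of length. We prove that no algorithm produces sorted output in polynomial space and polynomial *average* time per path, provided that the subset-sum generator is secure against polynomial-size nondeterministic circuits. This assumption is a weak form of a conjecture of Rudich. The hard instances are chains of $k$ triangles with random edge lengths and $K=2^k$ paths. For these, total time $T$ and space $S$ must satisfy $TS^2\ge K H(k)/k^{O(1)}$, where $H(k)$ is the nondeterministic hardness of the generator. The bound covers randomized algorithms, and algorithms that list only a $1/k^{O(1)}$ fraction of the paths. In the other direction, we show unconditionally that $O(m\sqrt K)$ space and $O((m\sqrt K+K)\log(mK))$ time suffice in acyclic graphs, apart from the time to print the paths. Thus, if $H$ grows exponentially, the best exponent of $K$ in the space bound for acyclic graphs, at polynomial time per path, is positive and at most $1/2$.

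**Keywords:** K-shortest paths; near-shortest paths; ranked enumeration; time-space tradeoffs

## 1. INTRODUCTION

Let $G=(V,E)$ be a directed graph with source $s$, sink $t$, $n$ vertices, $m\ge n$ edges, and nonnegative integer edge lengths bounded by $c_{\max}\ge1$. Following Carlyle and Wood [5], we write KSPR for the problem of enumerating $K$ shortest simple $s$-$t$ paths, and KSPU for the version with loops allowed. NSPR asks for all simple paths within a factor $1+\epsilon$ of shortest. The *sorted* version of each problem requires output in nondecreasing order of length. "Polynomial" means polynomial in $n$ and $\log c_{\max}$, and space excludes the write-only output.

The algorithms of Yen [18] and Lawler [10] for KSPR, and of Eppstein [7] for KSPU, can deliver sorted output, but their storage grows linearly with $K$. Carlyle and Wood, building on Byers and Waterman [3], reduce storage to $O(m)$ while keeping the time per path polynomial. Their output is unsorted. Rizzi, Sacomoto and Sagot [13] observe that the two kinds of algorithm traverse one search tree in best-first and depth-first order, respectively. The space-saving technique of Capelli and Strozecki [4] also gives up the output order.

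This article asks whether the Carlyle–Wood bounds can be achieved with sorted output, even at the cost of polynomial factors. They can if P = NP, because each path can then be computed from its predecessor. A negative answer therefore needs a hardness assumption.

The closest earlier evidence comes from Schroeppel and Shamir [15]. They list all $K$ subset sums of a set of integers in sorted order using about $\sqrt K$ space. By their argument, space $K^\beta$ and polynomial time per path would solve Subset Sum on $N$ items in about $2^{N/2}$ time and $2^{\beta N/2}$ space. Any $\beta<2/5$ would improve on the recent space bound of $2^{N/5}$ [12]. However, the algorithm obtained in this way is still exponential, so it is compatible with Subset Sum being very hard.

We obtain a polynomial-size consequence instead. A sorted version of the Carlyle–Wood result would give polynomial-size nondeterministic circuits that break the subset-sum generator of Impagliazzo and Naor [9], contrary to a conjecture of Rudich [14]. Our bound concerns total time, so it allows arbitrarily long pauses between paths. We know of no earlier lower bound on the total time of sorted path enumeration in polynomial space that assumes only superpolynomial hardness.

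The proof restarts an algorithm from a snapshot of its memory, an idea familiar from Borodin and Cook [2]. Their argument gives nothing once the input fits in memory, as it does here. We let a nondeterministic circuit guess the snapshot. The circuit cannot check that its guess is authentic, and overcoming this is the main step. Drucker [6] uses nondeterministic reductions to exploit rare successful computations in another setting. Ball and Guan [1] use nondeterministic hardness, together with cryptographic assumptions, to construct proofs of space.

Section 2 defines the hard instances and the assumption, and Section 3 proves the lower bound. Section 4 extends the square-root space bound of [15] to every acyclic graph and every $K$, and to KSPU with boundedly many visits to each vertex. It also gives a tradeoff for acyclic graphs that reaches down to $O(m)$ space. Section 5 concludes.

## 2. A FAMILY OF HARD INSTANCES

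### 2.1. Chains of Triangles

Fix $k\ge2$, and put $K=2^k$ and $q=2K$. For $a\in\{0,\dots,q-1\}^k$, the graph $G_a$ has vertices $s=v_0,v_1,\dots,v_k=t$ and $u_1,\dots,u_k$. For each $i$, it has three edges, with lengths

$$c(v_{i-1},v_i)=2,\qquad c(v_{i-1},u_i)=1+a_i,\qquad c(u_i,v_i)=1.$$

We identify an $s$-$t$ path with the vector $x\in\{0,1\}^k$ recording which $u_i$ it visits. Its length is $2k+a\cdot x$. We call the integer $a\cdot x$ its *value*, and $a\cdot x \bmod q$ its *residue*. The graph is acyclic, and ignoring directions creates no new simple $s$-$t$ paths.

### 2.2. The Algorithms Covered

A *lister* is a random-access program with read-only input $a$ and write-only output. Its words have $k^{O(1)}$ bits, and its instructions are computable by circuits of size $k^{O(1)}$. One instruction draws a fresh random word, and another prints a vector $x$. Four parameters describe its performance:

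- *Space $S\ge k$.* Its entire writable state, including registers and program counter, fits in $S$ bits. The initial state may be an arbitrary function of $a$, so preprocessing is free.
- *Time $T$.* It always halts within $T$ steps.
- *Tolerance $\tau$*, a nonnegative integer. It never prints a path whose length is more than $\tau$ below that of an earlier path.
- *Yield $\rho>0$.* For uniformly random $a$, the expected number of distinct paths printed is at least $\rho K$.

A correct algorithm for sorted KSPR has $\tau=0$ and $\rho=1$. Every lister has $T\ge\rho K$.

### 2.3. The Hardness Measure

A nondeterministic circuit accepts an input if some setting of its guess bits makes it output 1. Choose $a$, $x\in\{0,1\}^k$ and $b\in\mathbb Z_q$ uniformly and independently. The *advantage* of a circuit $C$ is

$$\Pr[C\text{ accepts }(a,b)]-\Pr[C\text{ accepts }(a,\ a\cdot x\bmod q)].$$

We call these the *uniform* and *planted* cases. The sign matters. Guessing $x$ gives no positive advantage, because the circuit must favor the uniform case.

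Let $H(k)$ be the least integer $h$ such that some nondeterministic circuit of size at most $h$ has advantage at least $1/h$. This is Rudich's nondeterministic hardness [14; 16, Definition 1.1] for the generator $(a,x)\mapsto(a,\ a\cdot x\bmod q)$. A circuit that tries every $x$, and accepts when none has residue $b$, has advantage at least $1/2$. Hence

$$H(k)\le K\,k^{O(1)}. \tag{1}$$

Rudich conjectured that the subset-sum generator has hardness $2^{k^{\Omega(1)}}$. Hardness for any larger power-of-two modulus implies hardness for ours, since a circuit can ignore high-order bits. Our main corollary needs only that $H$ is not bounded by a polynomial.

## 3. THE LOWER BOUND

Suppose we wish to show that no path has residue $b$. We could guess the lister's state just before it reaches the values near $b$, simulate it briefly, and observe that it passes over $b$. But a false state might print all the neighboring paths and skip only the one we care about.

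We therefore give the states random priorities, and charge a state one unit if it prints a path with residue $b$. With constant probability, one state has higher priority than all others that print many nearby paths. Those paths are equally plausible as the planted one, so planting tends to lower the best available score. A nondeterministic circuit can certify that a high score is available. We must also show that planting has little other effect on the score, and this is where small space is used.

Fix a lister, and define

$$J=S+2,\qquad \gamma=\frac{\rho^3}{2048k^2},\qquad W=\max\left\{\tau,\left\lceil \frac{2J^2}{\gamma^2}\right\rceil\right\},$$

$$g=\frac{\rho W}{8k},\qquad U=\left\lceil\frac{16WT}{\rho^2K}\right\rceil .$$

Since $T\ge\rho K$, we have $U\ge W\ge S^2$. Our goal is to prove

$$H(k)\le U\,k^{O(1)}. \tag{2}$$

If $U>K$, this follows from (1). We therefore assume $U\le K$ in constructing the circuit.

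### 3.1. Windows

For $z\in\mathbb Z_q$, *window $z$* consists of the residues $z,z+1,\dots,z+W-1$. Let $N=N(a,z)$ count the paths with residues in this window, and put $\mu=W/2$.

**Lemma 1.** *For uniform, independent $a$ and $z$, we have $\mathbb E N=\mu$, $\operatorname{Var}N\le\mu$, and $\mathbb E N^2\le W^2/2$.*

**Proof.** If $x\ne x'$, some entry of $x-x'$ is $\pm1$, so $a\cdot(x-x')$ is uniform modulo $q$. Given $a$, the residue $a\cdot x-z$ is also uniform. The residues $a\cdot x-z$ are therefore uniform and pairwise independent. Thus $N$ is a sum of $K$ pairwise independent indicators, each with mean $W/q$. This gives the first two claims, and $\mathbb EN^2\le\mu^2+\mu\le2\mu^2$. ∎

### 3.2. Snapshots

A *snapshot* is any string $\sigma\in\{0,1\}^S$, whether or not the lister can reach it. Let $r$ be a sequence of $U$ random words. Start the lister in state $\sigma$ on input $a$, and run it for $U$ steps, supplying $r_i$ if step $i$ requests a random word. Stop early if it halts or attempts an illegal operation.

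Let $\mathrm{Out}(a,z,r,\sigma)$ be the set of paths printed in this simulation whose residues lie in window $z$. We say that $\sigma$ *covers* these residues. It is *productive* for $(a,z,r)$ if $|\mathrm{Out}(a,z,r,\sigma)|\ge g$.

**Lemma 2.** *For uniform, independent $a$, $z$ and $r$, a productive snapshot exists with probability at least $\rho^2/(32k)$.*

**Proof.** Consider a complete run of the lister on a random $a$. For each integer $y$ with $-q\le y<kq$, let $I_y=\{y,\dots,y+W-1\}$. There are $(k+1)q\le4kK$ such intervals. Let $f_y$ count the distinct printed paths with values in $I_y$. Let $d_y$ count the steps from the first printing of such a path through the last, with $d_y=0$ if there is none.

Every value lies in exactly $W$ intervals, so

$$\mathbb E\sum_y f_y\ge\rho KW. \tag{3}$$

The intervals with $y\equiv z\pmod q$ are disjoint, and their counts sum to at most $N(a,z)$. Lemma 1 gives

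$$\mathbb E\sum_y f_y^2\le qW^2/2=KW^2. \tag{4}$$

Now consider a step counted in $d_y$, and let $w$ be the largest value printed up to and including that step. A value in $I_y$ has been printed by then, so $w\ge y$. A value in $I_y$ is also printed at that step or later, so $w\le y+W-1+\tau$. Each step is therefore counted for at most $W+\tau\le2W$ indices $y$, and

$$\sum_y d_y\le2WT. \tag{5}$$

Indices with $f_y<g$ contribute at most $4kKg=\rho KW/2$ to (3). By (4) and the Cauchy–Schwarz inequality, the expected number of indices with $f_y\ge g$ is at least

$$\frac{(\rho KW/2)^2}{KW^2}=\frac{\rho^2K}{4}.$$

By (5), at most $2WT/U\le\rho^2K/8$ indices have $d_y>U$. Call $y$ *good* if $f_y\ge g$ and $d_y\le U$. We have shown that

$$\sum_y\Pr[y\text{ is good}]\ge\rho^2K/8. \tag{6}$$

Let $p(a,z)$ be the probability, over $r$, that a productive snapshot exists. Fix $a$ and $y$, and stop the run when it is first about to print a value in $I_y$. This is a stopping time, so subsequent random words are independent of the state reached. If $y$ is good, that state is productive for window $y\bmod q$ with those words. Hence

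$$\Pr[y\text{ is good}\mid a]\le p(a,\ y\bmod q).$$

Summing over $y$ and averaging over $a$, we obtain $4kK\,\mathbb E_{a,z}\,p(a,z)\ge\rho^2K/8$ from (6). ∎

### 3.3. Priorities

Let $\phi:\{0,1\}^S\to\{0,1\}^{S+1}$ be a uniformly random affine map over $\mathbb F_2$. The *priority* $\omega(\sigma)$ is one plus the number of leading zeros of $\phi(\sigma)$. Thus $1\le\omega(\sigma)\le J$. The next lemma is the isolation argument of Valiant and Vazirani [17].

**Lemma 3.** *Any fixed nonempty set $\Sigma$ of snapshots has a unique member of highest priority with probability at least $1/8$.*

**Proof.** Choose $i\le S+1$ such that $\nu=|\Sigma|2^{-i}$ lies in $(1/4,1/2]$. The values of $\phi$ are uniform and pairwise independent. So, with probability at least $\nu(1-\nu)>1/8$, exactly one $\sigma\in\Sigma$ has at least $i$ leading zeros in $\phi(\sigma)$. That snapshot has higher priority than all the others. ∎

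### 3.4. A Nondeterministic Test

**Algorithm TEST**

DESCRIPTION: A nondeterministic test that favors the uniform case.

INPUT: A pair $(a,b)$.

PARAMETERS: Independent, uniform choices of $r$, $\phi$, an offset $j\in\{0,\dots,W-1\}$, and a threshold $\theta\in\{1,\dots,J\}$.

1. Set $z\leftarrow b-j\bmod q$.
2. Guess a snapshot $\sigma$, and compute $\mathrm{Out}(a,z,r,\sigma)$.
3. Reject if $\sigma$ is not productive.
4. Give $\sigma$ the score $\omega(\sigma)-1$ if it covers $b$, and $\omega(\sigma)$ otherwise.
5. Accept if the score is at least $\theta$.

**Lemma 4.** *Averaged over its parameters, **TEST** has advantage at least $\gamma/(2J)$.*

**Proof.** Fix $(a,z,r,\phi)$. Let $M$ be the highest priority of a productive snapshot. Let $Z$ be the set of residues covered by *every* productive snapshot of priority $M$, and let $N_Z$ count the paths with residues in $Z$. If no snapshot is productive, put $M=0$ and $Z=\emptyset$. Each member of $Z$ is the residue of a path, so $|Z|\le N_Z$.

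For $b$ in window $z$, let $M_b$ be the highest score of a productive snapshot, or zero if there is none. Priorities are integers, so

$$M_b=M-\mathbf 1[b\in Z].$$

The test accepts exactly when $M_b\ge\theta$. Its acceptance probability in either case is therefore the mean of $M_b$ divided by $J$. Below, $\mathbb E$ refers to uniform, independent $a,z,r,\phi$.

In the uniform case, $z$ is uniform and $b$ is a uniform member of window $z$. The mean of $M_b$ is

$$\mathbb EM-\frac{\mathbb E|Z|}{W}. \tag{7}$$

In the planted case, fix $a,r,\phi$. The pair $(x,z)$ is uniform over the $KW=q\mu$ pairs for which the residue of $x$ lies in window $z$. For a given $z$, summing $M_{a\cdot x\bmod q}$ over these $x$ gives $MN-N_Z$. The mean of $M_b$ is thus

$$\frac{\mathbb E[MN]-\mathbb EN_Z}{\mu}
=\mathbb EM+\frac{\operatorname{Cov}(M,N)}{\mu}-\frac{2\,\mathbb EN_Z}{W}. \tag{8}$$

Since $|Z|\le N_Z$, expression (7) exceeds (8) by at least

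$$\frac{\mathbb EN_Z}{W}-\frac{\operatorname{Cov}(M,N)}{\mu}. \tag{9}$$

If exactly one productive snapshot has highest priority, then $N_Z\ge g$. The set of productive snapshots does not depend on $\phi$, so Lemmas 2 and 3 give

$$\frac{\mathbb EN_Z}{W}\ge\frac gW\cdot\frac{\rho^2}{32k}\cdot\frac18=\gamma.$$

Because $0\le M\le J$, the standard deviation of $M$ is at most $J/2$. Lemma 1 and the choice of $W$ now give

$$\frac{\operatorname{Cov}(M,N)}{\mu}\le\frac{J}{2\sqrt\mu}=\frac{J}{\sqrt{2W}}\le\frac\gamma2.$$

Thus (9) is at least $\gamma/2$. Dividing by $J$ completes the proof. ∎

**Theorem 1.** *Every lister for the graphs $G_a$ with time $T$, space $S$, tolerance $\tau$ and yield $\rho$ satisfies*

$$T\,(S^2+\tau)\ \ge\ \frac{\rho^8\,K\,H(k)}{k^{O(1)}}.$$

**Proof.** We first establish (2), for which we may assume $U\le K$. By Lemma 4, some fixed choice of parameters gives **TEST** advantage at least $\gamma/(2J)\ge1/U$. We build this choice into a circuit.

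The circuit evaluates $\phi(\sigma)$ with $O(S^2)=O(U)$ gates. It checks the simulation by the usual method for nondeterministic random-access computation [8]. It guesses the transcript of the $U$ steps and verifies each instruction. It then sorts the memory accesses, together with the initial contents given by $\sigma$, by address and time. Finally, it verifies that each read returns the latest preceding value. A sorting network does this with $Uk^{O(1)}$ gates, since $\log_2 U\le k$. A second sorting network removes repeated paths, after which Steps 3–5 need only counting and comparisons. This proves (2).

By their definitions, $U\le17WT/(\rho^2K)$ and $W=O(\tau+S^2k^4/\rho^6)$. Substituting these bounds in (2) proves the theorem. ∎

### 3.5. Consequences

**Corollary 1.** *Suppose $H$ is not bounded by a polynomial. Then no deterministic or bounded-error algorithm solves sorted KSPR in polynomial space and in total time $K$ times a polynomial. The same holds for sorted KSPU, and for sorted NSPR with any fixed $\epsilon>0$, where $K$ is the number of paths to be listed. These statements hold even for acyclic graphs. Those for KSPR and NSPR also hold for undirected outerplanar graphs.*

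**Proof.** Run such an algorithm on $G_a$, or on its undirected version, with $K=2^k$. For NSPR, first attach a new source by an edge of length $\lceil kq/\epsilon\rceil$, which makes every path near-shortest. Buffer each output, and discard it if it is not a path or is shorter than a path already printed. Stop the run at the promised time bound.

The result is a lister with $\tau=0$, $\rho\ge2/3$, $S=k^{O(1)}$ and $T=Kk^{O(1)}$. Theorem 1 gives $H(k)\le k^{O(1)}$, a contradiction. ∎

The same conversion gives a quantitative statement.

**Corollary 2.** *Suppose $H(k)\ge2^{\alpha k}$ for some $\alpha>0$ and all large $k$. Then sorted enumeration on the graphs $G_a$ requires $TS^2\ge K^{1+\alpha-o(1)}$. In particular, polynomial space forces time $K^{1+\alpha-o(1)}$, and time $K^{1+o(1)}$ forces space $K^{\alpha/2-o(1)}$.*

Some assumption about random subset sums is unavoidable for a bound that covers all listers of inverse-polynomial yield. Suppose a polynomial-time algorithm, given a planted pair $(a,b)$, finds a path with residue $b$ with probability $\eta$. For $y=0,1,\dots,kq-1$, call it on $(a,\ y\bmod q)$, and print its answer if that path has value $y$. This lister has tolerance zero, polynomial space, and time $Kk^{O(1)}$.

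To bound its yield, let $\pi(a,b)$ be the algorithm's success probability on $(a,b)$, and let $e(a,b)$ count the paths with residue $b$. Then

$$\mathbb E_a\sum_b\pi e=\eta K,\qquad \mathbb E_a\sum_b e^2\le K+K^2/q=3K/2.$$

The expected number of distinct paths printed is $\mathbb E_a\sum_b\pi\ge\mathbb E_a\sum_b\pi^2$. By Cauchy–Schwarz, this is at least $2\eta^2K/3$.

## 4. SORTED OUTPUT IN LESS SPACE

We now show that the space bound in Corollary 2 cannot be raised above $K^{1/2+o(1)}$, even by using other acyclic graphs of size $K^{o(1)}$. Nothing in this section needs a hardness assumption.

Space is measured in words, each able to hold a path length, a pointer or a count. Paths may contain loops, and $G$ is assumed to have at least $K$ $s$-$t$ paths. We write $L(P)$ for the length of $P$.

### 4.1. Tables of Subpaths

Fix an integer $R\ge1$. We build a list $A_v$ of at most $R$ paths from $s$ to each vertex $v$, using the standard multiple-label version of Dijkstra's algorithm.

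Start with a heap containing the empty path at $s$. Repeatedly remove a shortest path $Q$ from the heap, and let $v$ be its last vertex. If $|A_v|<R$, append $Q$ to $A_v$ and insert all its one-edge extensions into the heap. Otherwise, *discard* $Q$. A path is represented by its length, its last edge, and a pointer to its predecessor. The construction takes $O(mR\log(mR))$ time and $O(mR)$ space.

**Lemma 5.** *Each list is sorted, and every prefix of a stored path is stored. If an $s$-$v$ path $Q$ is not in $A_v$, then $A_v$ has $R$ entries, none longer than $Q$.*

**Proof.** Paths leave the heap in nondecreasing order of length, and only stored paths are extended. This proves the first two claims.

For the third, use induction on the number of edges. Write $Q=Q'e$ with $e=(u,v)$. If $Q'\in A_u$, then $Q$ was discarded, and the claim follows. Otherwise, $A_u$ has $R$ entries no longer than $Q'$. Their extensions by $e$ all enter the heap. Once these have been removed, $A_v$ is full, and its entries are no longer than $Q$. ∎

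The same construction in the reversed graph gives lists $B_v$ of $v$-$t$ paths. Lemma 5 holds for them with suffixes in place of prefixes.

### 4.2. Square-Root Space

Schroeppel and Shamir split every solution at one fixed position. For the $K$ shortest paths of a general graph, no single position need balance the numbers of prefixes and suffixes. We instead split each path where it first leaves the prefix tables.

Let $L_K$ be the length of a $K$th shortest path. As in the treatment of loops in [5], suppose we are given a bound $\mathcal T$ on visits: no $s$-$t$ path of length at most $L_K$ visits a vertex more than $\mathcal T$ times. In an acyclic graph, $\mathcal T=1$.

**Algorithm ASORT1**

1. Build the lists $A_v$ and $B_v$ with $R=\lceil\sqrt{\mathcal TK}\,\rceil$. Record the paths discarded while building the lists $A_v$.
2. For each discarded path $Q$, ending at $v$, regard $(QY:Y\in B_v)$ as a sorted stream. Regard $A_t$ as one more stream.
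3. Merge the streams with a heap holding one cursor per stream, and output the first $K$ paths.

**Theorem 2.** *Given the visit bound $\mathcal T$, **ASORT1** solves sorted KSPU in $O(mR)$ space, where $R=\lceil\sqrt{\mathcal TK}\,\rceil$. After $O(mR\log(mR))$ preprocessing time, it spends $O(\log(mR))$ time per path, plus the time to print that path. In particular, it solves sorted KSPR in acyclic graphs in $O(m\sqrt K)$ space.*

**Proof.** There are at most $mR+1$ streams, which gives the resource bounds. A path in the stream of $Q$ has $Q$ as its shortest unstored prefix, while a path in $A_t$ has no unstored prefix. The streams are therefore disjoint. Let $F$ be their union.

We claim that $Q'Y'\in F$ whenever $Q'\in A_v$ and $Y'\in B_v$. This is immediate if $Q'Y'\in A_t$. Otherwise, its shortest unstored prefix is a discarded path that strictly extends $Q'$. The rest of the path is a suffix of $Y'$, and so belongs to the appropriate list $B_u$. This proves the claim.

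If $F$ contains every $s$-$t$ path of length at most $L_K$, we are done. Otherwise, let $P$ be a shortest $s$-$t$ path outside $F$, so that $L(P)\le L_K$. Write $P=QY$, where $Q$ is its shortest unstored prefix and ends at $v$. Then $Q\notin A_v$, and $Y\notin B_v$ because $P\notin F$.

By Lemma 5, both lists at $v$ are full, and all $R^2$ concatenations of their entries have length at most $L(P)$. These concatenations lie in $F$ by the claim. Each path arises from at most $\mathcal T$ of them, one for each visit to $v$. Thus $F$ contains at least $R^2/\mathcal T\ge K$ paths of length at most $L(P)$. No path outside $F$ is shorter than $P$, so $K$ shortest members of $F$ are $K$ shortest paths of $G$. ∎

### 4.3. Trading Time for Space

Now let $G$ be acyclic, and let $2\le R\le\sqrt K$. We combine the suffix tables with the depth-first search of [3], the binary search of [5], and output in batches, as in multipass sorting [11].

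Let $\kappa(\lambda)$ count the $s$-$t$ paths of length at most $\lambda$. Let $\ell(v)$ be the length of the last entry of $B_v$ if that list is full, and $\infty$ otherwise. Note that $\ell(t)=\infty$.

A *scan* with cutoff $\lambda$ explores subpaths depth-first from $s$. An $s$-$v$ subpath $Q$ is *heavy* if $L(Q)+\ell(v)\le\lambda$. The scan extends a heavy subpath along every outgoing edge, and treats any other subpath as a leaf.

Every $s$-$t$ path begins with exactly one leaf. By Lemma 5, all completions of a leaf that meet the cutoff appear in its list $B_v$. We say that the leaf *accounts for* the resulting paths. Binary search counts them, or locates those in a specified length interval, in $O(\log R)$ time.

**Lemma 6.** *As long as its finished leaves account for fewer than $K$ paths, a scan has visited at most $1+m(1+K/R)$ subpaths.*

**Proof.** When the scan retracts a heavy subpath, at least $R$ of its completions have been accounted for. Since $G$ is acyclic, distinct subpaths ending at the same vertex have no completion in common. Hence, for each $v$, fewer than $K/R$ heavy subpaths ending at $v$ have been retracted, and at most one is on the stack. Every nonempty visited subpath extends a heavy one by an edge. ∎

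By stopping once $K$ paths are accounted for, a scan computes $\min\{\kappa(\lambda),K\}$ in $O(m(K/R)\log R)$ time.

**Algorithm ASORT2**

1. Build the lists $B_v$. Set $\lambda'\leftarrow-1$ and $j\leftarrow0$.
2. By binary search on $[0,nc_{\max}]$, find the least integer $\lambda$ with $\kappa(\lambda)\ge\min\{j+R,K\}$.
3. Scan with cutoff $\lambda-1$. Store the paths longer than $\lambda'$, sort them, and print them.
4. Scan with cutoff $\lambda$, printing paths of length exactly $\lambda$ as they are found. Halt as soon as $K$ paths have been printed in total.
5. Set $\lambda'\leftarrow\lambda$, let $j$ be the number of paths printed, and return to Step 2.

**Theorem 3.** *For an acyclic graph and an integer $R$ with $2\le R\le\sqrt K$, **ASORT2** solves sorted KSPR in $O(mR)$ space and*

$$O\!\left(m\,\frac{K^2}{R^2}\,\log R\,(\log n+\log c_{\max})\right)$$

*time.*

**Proof.** On each entry to Step 2, exactly the $j=\kappa(\lambda')<K$ paths of length at most $\lambda'$ have been printed, in order. Steps 3–5 either preserve this invariant or finish the required list. Since $\kappa(\lambda-1)<j+R$, Step 3 stores fewer than $R$ paths, using $O(nR)$ words.

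There are at most $\lceil K/R\rceil$ rounds, each with $O(\log n+\log c_{\max})$ scans. Lemma 6 bounds every scan. This includes the scan in Step 4, because every path accounted for by a finished leaf has already been printed.

Building the tables, sorting and printing take $O(mR\log(mR)+K(n+\log R))$ time. This is within the stated bound because $R\le K\le K^2/R^2$. ∎

## 5. CONCLUSIONS

Unless polynomial-size nondeterministic circuits break the subset-sum generator, the Carlyle–Wood algorithms cannot be improved to give sorted output while keeping polynomial space and polynomial average time per path. The obstruction already occurs in a chain of triangles with independent random lengths.

For that family, Theorems 1 and 3 place the least possible value of $TS^2$ between $KH(k)$ and $K^2$, up to factors polynomial in $k$. If $H(k)\ge2^{\alpha k}$ for all large $k$, then the best space exponent for acyclic graphs, at polynomial time per path, lies between $\alpha/2$ and $1/2$.

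These bounds do not match, and we have not derived the lower bound from a worst-case assumption such as P ≠ NP. Also, the algorithms of Section 4 rely on joining prefixes to suffixes freely, so they do not solve KSPR in graphs with cycles. We leave open whether sorted simple paths in such graphs can be listed with polynomial time per path in $K^{1-\Omega(1)}$ times polynomial space.

## REFERENCES

[1] M. Ball and J. Guan, A complexity-theoretic approach to proofs of space, arXiv:2608.08993, 2026.

[2] A. Borodin and S. Cook, A time-space tradeoff for sorting on a general sequential model of computation, SIAM J Comput 11 (1982), 287–297.

[3] T.H. Byers and M.S. Waterman, Determining all optimal and near-optimal solutions when solving shortest path problems by dynamic programming, Oper Res 32 (1984), 1381–1384.

[4] F. Capelli and Y. Strozecki, Geometric amortization of enumeration algorithms, arXiv:2108.10208, 2021.

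[5] W.M. Carlyle and R.K. Wood, Near-shortest and K-shortest simple paths, Networks 46 (2005), 98–109.

[6] A. Drucker, Nondeterministic direct product reductions and the success probability of SAT solvers, Proc 54th IEEE Symposium on Foundations of Computer Science, 2013.

[7] D. Eppstein, Finding the k shortest paths, SIAM J Comput 28 (1998), 652–673.

[8] Y. Gurevich and S. Shelah, Nearly linear time, Logic at Botik '89, LNCS 363, 1989, pp. 108–118.

[9] R. Impagliazzo and M. Naor, Efficient cryptographic schemes provably as secure as subset sum, J Cryptology 9 (1996), 199–216.

[10] E.L. Lawler, A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem, Management Sci 18 (1972), 401–405.

[11] J.I. Munro and M.S. Paterson, Selection and sorting with limited storage, Theoret Comput Sci 12 (1980), 315–323.

[12] OpenAI, A low-space algorithm for worst-case Subset Sum, preprint, github.com/openai/math, 2026.

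[13] R. Rizzi, G. Sacomoto, and M.-F. Sagot, Efficiently listing bounded length st-paths, arXiv:1411.6852, 2014.

[14] S. Rudich, Super-bits, demi-bits, and NP/qpoly-natural proofs, Proc RANDOM '97, LNCS 1269, 1997, pp. 85–93.

[15] R. Schroeppel and A. Shamir, A $T=O(2^{n/2})$, $S=O(2^{n/4})$ algorithm for certain NP-complete problems, SIAM J Comput 10 (1981), 456–464.

[16] I. Tzameret and L.-M. Zhang, Stretching demi-bits and nondeterministic-secure pseudorandomness, arXiv:2304.14700, 2023.

[17] L.G. Valiant and V.V. Vazirani, NP is as easy as detecting unique solutions, Theoret Comput Sci 47 (1986), 85–93.

[18] J.Y. Yen, Finding the K shortest loopless paths in a network, Management Sci 17 (1971), 712–716.
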